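\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,braket,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Sensitivity of quantum PageRank: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Honda showed that the quantum PageRank at a fixed time is analytic under a small analytic perturbation of the Google matrix, with geometrically bounded Taylor coefficients. We prove this theorem with one contour integral around the points $\pm1$ and one application of Cauchy's estimate. No eigenvalue or eigenvector is expanded. The proof gives an explicit lower bound for the convergence radius, independent of time, and an explicit bound for the truncation error. It does not need a dangling node.
\end{abstract}

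\keywords{Quantum walk, PageRank, perturbation theory}
\maketitle

\section{Introduction}

Quantum walks are a basic tool of quantum information. Szegedy~\cite{Szegedy} associated such a walk with every finite Markov chain. Paparo and Martin-Delgado~\cite{Paparo} applied his construction to the chain behind Google's PageRank~\cite{BrinPage} and obtained a time-dependent ranking, the quantum PageRank.

Several works ask how these walks respond to a change of the chain. The dependence of the quantum PageRank on the damping factor was examined numerically in~\cite{Paparo2}. Chiang~\cite{Chiang} and Chiang and Gomez~\cite{ChiangGomez} bounded quantum hitting times of perturbed symmetric chains. Giordano and Martin-Delgado~\cite{Giordano} estimated the effect on quantum search of deleting one edge of a complete graph.

Our subject is the theorem of Honda~\cite[Theorem~4.1]{Honda}. It states that an analytic perturbation of the Google matrix changes the quantum PageRank analytically, and it bounds the convergence radius and the coefficients. The difficulty is that the quantum PageRank is a sum over part of the spectrum of a unitary operator, whose multiple eigenvalues may split. Honda's proof, the only one we know of, follows each eigenvalue by an iterated reduction process and each eigenvector by a transformation function. It then estimates the coefficients of the intermediate series in eight lemmas.

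We look instead at the eigenvalues that the sum \emph{omits}. They all start at $1$ or $-1$. However they split, they stay inside two fixed circles, and the other eigenvalues stay outside. One contour integral therefore accounts for the whole sum and extends it to a bounded holomorphic function on a disc. Cauchy's estimate then bounds all coefficients at once.

The tools are classical. Treating a group of eigenvalues through its Riesz projection is the method of Sz.-Nagy and Kato. It is described, together with the use of Cauchy's estimate, in~\cite[Chapter~II, \S\S1 and~3]{Kato}, and Honda applies both devices to individual eigenvalues. Our contribution is to apply them to the sum as a whole, which makes the rest of the machinery unnecessary.

Section~2 fixes notation and Section~3 recalls the definitions. The theorem is stated in Section~4, its proof occupies Section~5, and Section~6 concludes.

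\section{Terms and notations}

Let ${\mathcal H}={\bf C}^N\otimes{\bf C}^N$, with standard basis $\ket{j,k}=\ket{j}\otimes\ket{k}$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $z^*$ for the complex conjugate of $z$, and ${\bm x}^{\rm T}$ for the transpose of ${\bm x}$ without conjugation. The identity matrix is ${\bm I}$, and $\sigma({\bm M})$ is the spectrum of ${\bm M}$. A function of a real variable is \emph{holomorphic on the real axis} near $0$ if it has a holomorphic extension to a complex neighborhood of $0$.

\section{Background}

\subsection{Google matrix and PageRank}

Consider a network with node set $V=\{1,\dots,N\}$. Its Google matrix ${\bm G}=[g_{jk}]$ is the transition matrix of a surfer who either follows a link or jumps to a random page. The classical PageRank is the stationary distribution of this chain~\cite{Langville}. We use only two properties of ${\bm G}$, both of which are standing assumptions in~\cite[\S\S3.1, 3.3 and~5.1]{Honda}:
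\[
\sum_{k\in V}g_{jk}=1\quad(j\in V),\qquad g\equiv\min_{j,k\in V}g_{jk}>0 .
\]

\subsection{Quantum PageRank}

Let ${\bm a}_j=(\sqrt{g_{j1}},\dots,\sqrt{g_{jN}})^{\rm T}$, a real unit vector, and let $\ket{\psi_j}=\ket{j}\otimes{\bm a}_j$. With the swap ${\bm S}_w\ket{j,k}=\ket{k,j}$, put
\begin{equation}\label{eq:U}
{\bm B}=\sum_{j\in V}\ket{\psi_j}\bra{\psi_j}
=\sum_{j\in V}\ket{j}\bra{j}\otimes{\bm a}_j{\bm a}_j^{\rm T},
\qquad {\bm U}={\bm S}_w(2{\bm B}-{\bm I}).
\end{equation}
Since ${\bm B}$ is an orthogonal projection, ${\bm U}$ is unitary.

Let $H_d$ be the span of the vectors $\ket{\psi_j}$ and ${\bm S}_w\ket{\psi_j}$. Following~\cite[\S\S3.2 and~5.6]{Honda}, let $H_e$ be the span of the eigenvectors of ${\bm U}$ whose eigenvalues differ from the eigenvalues $\pm1$ of the swap. Take an orthonormal eigenbasis $\ket{\mu_h}$ of ${\bm U}$, with eigenvalues $\mu_h$ $(1\le h\le N^2)$. For a unit vector $\psi(0)\in H_d$, the quantum PageRank of node $i$ at time $m\in{\bf N}$ is defined by summing over the basis vectors in $H_e$:
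\[
I_q(i,m|\psi(0))=\Bigl|\sum_{h:\,\mu_h\ne\pm1}\ \sum_{j\in V}
\mu_h^{2m}\braket{j,i|\mu_h}\braket{\mu_h|\psi(0)}\Bigr|^2 .
\]

The only spectral quantity we need is
\begin{equation}\label{eq:delta}
\delta=\min\bigl\{|{\rm Im}\,\mu| : \mu\in\sigma({\bm U}),\ \mu\ne\pm1\bigr\}\in(0,1],
\end{equation}
with $\delta=1$ if the set is empty. It is determined by the elements of ${\bm G}$.

\begin{remark}
Let ${\bm T}=[\sqrt{g_{jk}g_{kj}}\,]$. The eigenvalues of ${\bm U}$ other than $\pm1$ are the numbers $\lambda\pm{\rm i}\sqrt{1-\lambda^2}$ with $\lambda\in\sigma({\bm T})\cap(-1,1)$; see~\cite{Szegedy,Paparo}. Thus $\delta$ is the least value of $\sqrt{1-\lambda^2}$ over these $\lambda$. The same quantity enters Honda's constants, through the number $\varepsilon_1$ in the proof of~\cite[Lemma~5.8]{Honda}. Our proof does not use this description of $\delta$.
\end{remark}

\subsection{Formulation and settings}

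The perturbation has the form
\begin{equation}\label{eq:G}
{\bm G}(\chi)=[g_{jk}(\chi)]={\bm G}+\sum_{l=1}^\infty\chi^l{\bm G}^{(l)},
\qquad \|{\bm G}^{(l)}\|\le A_0B_0^{l-1},
\end{equation}
where $A_0,B_0>0$ and ${\bm G}(\chi)$ is row-stochastic for small real $\chi$. Define ${\bm a}_j(\chi)$, ${\bm B}(\chi)$ and ${\bm U}(\chi)$ as above, with ${\bm G}(\chi)$ in place of ${\bm G}$.

On a real interval about $0$ where ${\bm G}(\chi)$ is row-stochastic, ${\bm U}(\chi)$ is unitary. List its eigenvalues, with multiplicity, as continuous functions $\mu_h(\chi)$. This is possible for every continuous family of matrices on a real interval~\cite[Theorem~II.5.2]{Kato}. For each $\chi$ choose corresponding orthonormal eigenvectors $\ket{\mu_h(\chi)}$, with no requirement of regularity in $\chi$. The perturbed quantum PageRank retains the branches that start in $H_e$:
\begin{equation}\label{eq:I}
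I_q^{(\chi)}(i,m|\psi(0))=\Bigl|\sum_{h:\,\mu_h(0)\ne\pm1}\ \sum_{j\in V}
\mu_h(\chi)^{2m}\braket{j,i|\mu_h(\chi)}\braket{\mu_h(\chi)|\psi(0)}\Bigr|^2 .
\end{equation}
The state $\psi(0)$ is fixed, so it need not lie in the span of the retained eigenvectors. The restriction on $h$ therefore cannot simply be dropped.

\section{Main results}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:G}. Let $m\in{\bf N}$ and $i\in V$, let $\psi(0)\in{\mathcal H}$ be any unit vector, and put
\[
\rho=\Bigl(B_0+\frac{20A_0}{g\delta}\Bigr)^{-1},\qquad
M=25N\Bigl(1+\frac{\delta}{4}\Bigr)^{4m}.
\]
Then \eqref{eq:I} is defined for $-\rho<\chi<\rho$ and extends holomorphically to the disc $|\chi|<\rho$. On this disc,
\begin{equation}\label{eq:series}
I_q^{(\chi)}(i,m|\psi(0))=I_q(i,m|\psi(0))+\sum_{n=1}^\infty\chi^nI_q^{(n)}(i,m|\psi(0)),
\end{equation}
and, with $A_1=M/\rho$ and $B_1=1/\rho$,
\begin{equation}\label{eq:coef}
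|I_q^{(n)}(i,m|\psi(0))|\le A_1B_1^{n-1}\qquad(n=1,2,\dots).
\end{equation}
\end{theorem}

\begin{remark}
Theorem~4.1 of~\cite{Honda} asserts \eqref{eq:series} and \eqref{eq:coef} for $\psi(0)\in H_d$ and for networks with a dangling node. Its radius and constants may depend on $N$, $m$, $A_0$, $B_0$, the elements of ${\bm G}$, and the distances between the eigenvalues of ${\bm T}$. Since $g$ and $\delta$ are determined by ${\bm G}$, the theorem above contains that statement. It also covers the case $1\in\sigma({\bm T})$, which occurs, for example, whenever $N=2$.
\end{remark}

Summing a geometric series gives the truncation error.

\begin{corollary}
For $|\chi|<\rho$, the error made by ending \eqref{eq:series} at $n=K$ is at most
$M(|\chi|/\rho)^{K+1}/(1-|\chi|/\rho)$.
\end{corollary}

\section{Proof of Theorem 4.1}

Put $\varepsilon=\delta/20$ and $D=\{\chi\in{\bf C}:|\chi|<\rho\}$. All estimates below are for $\chi\in D$.

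\subsection{Perturbation on ${\bm G}$}

An element of a matrix is bounded in modulus by the operator norm. Hence \eqref{eq:G} gives
\begin{equation}\label{eq:entry}
|g_{jk}(\chi)-g_{jk}|\le\sum_{l=1}^\infty A_0B_0^{l-1}\rho^l
=\frac{A_0}{\rho^{-1}-B_0}=\varepsilon g\le\varepsilon g_{jk}.
\end{equation}
In particular ${\rm Re}\,g_{jk}(\chi)>0$. Since ${\bm G}(\chi)$ is row-stochastic for small real $\chi$, every ${\bm G}^{(l)}$ is real and has zero row sums. So ${\bm G}(\chi)$ is row-stochastic on all of $(-\rho,\rho)$, and \eqref{eq:I} is defined there.

\subsection{Perturbation on ${\bm U}$}

The principal root $\sqrt{g_{jk}(\chi)}$ is holomorphic on $D$ and has positive real part. By \eqref{eq:entry},
\[
\Bigl|\sqrt{g_{jk}(\chi)}-\sqrt{g_{jk}}\Bigr|
=\frac{|g_{jk}(\chi)-g_{jk}|}{\bigl|\sqrt{g_{jk}(\chi)}+\sqrt{g_{jk}}\bigr|}
\le\varepsilon\sqrt{g_{jk}},
\]
so $\|{\bm a}_j(\chi)-{\bm a}_j\|\le\varepsilon$. For complex $\chi$, define ${\bm B}(\chi)$ by the second sum in \eqref{eq:U}, that is, as the block diagonal matrix with blocks ${\bm a}_j(\chi){\bm a}_j(\chi)^{\rm T}$. No conjugation occurs, so ${\bm U}(\chi)={\bm S}_w(2{\bm B}(\chi)-{\bm I})$ is holomorphic on $D$. From $\|{\bm x}{\bm y}^{\rm T}\|=\|{\bm x}\|\|{\bm y}\|$ and $\|{\bm a}_j\|=1$ we get
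\begin{equation}\label{eq:close}
\|{\bm U}(\chi)-{\bm U}\|
=2\max_j\bigl\|{\bm a}_j(\chi){\bm a}_j(\chi)^{\rm T}-{\bm a}_j{\bm a}_j^{\rm T}\bigr\|
\le2(2\varepsilon+\varepsilon^2)\le\frac{\delta}{4}.
\end{equation}

\subsection{Perturbation on the projection onto $H_e$}

Let $\Gamma$ consist of the two positively oriented circles of radius $\delta/2$ about $1$ and $-1$. By \eqref{eq:delta}, the eigenvalues of ${\bm U}$ other than $\pm1$ lie outside both circles, and every eigenvalue is at distance at least $\delta/2$ from $\Gamma$. As ${\bm U}$ is unitary, $\|(\zeta{\bm I}-{\bm U}){\bm x}\|\ge\frac{\delta}{2}\|{\bm x}\|$ for $\zeta\in\Gamma$. Subtracting \eqref{eq:close}, as in the Bauer--Fike argument~\cite{BauerFike}, we obtain
\begin{equation}\label{eq:res}
\|(\zeta{\bm I}-{\bm U}(\chi)){\bm x}\|\ge\frac{\delta}{4}\|{\bm x}\|
\qquad(\zeta\in\Gamma,\ {\bm x}\in{\mathcal H}).
\end{equation}
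Thus $(\zeta{\bm I}-{\bm U}(\chi))^{-1}$ exists on $\Gamma\times D$ and has norm at most $4/\delta$. By Cramer's rule it is continuous in $(\zeta,\chi)$ and holomorphic in $\chi$. Therefore
\[
{\bm P}(\chi)\equiv{\bm I}-\frac{1}{2\pi{\rm i}}\int_\Gamma(\zeta{\bm I}-{\bm U}(\chi))^{-1}\,{\rm d}\zeta
\]
is holomorphic on $D$. Since $\Gamma$ has length $2\pi\delta$, we have $\|{\bm P}(\chi)\|\le5$.

Now let $\chi$ be real. By \eqref{eq:res}, the continuous branches $\mu_h(\chi)$ never meet $\Gamma$. Hence $\mu_h(\chi)$ is inside one of the circles exactly when $\mu_h(0)=\pm1$. Inserting the spectral decomposition
\[
(\zeta{\bm I}-{\bm U}(\chi))^{-1}=\sum_h\frac{\ket{\mu_h(\chi)}\bra{\mu_h(\chi)}}{\zeta-\mu_h(\chi)}
\]
into the integral gives
\begin{equation}\label{eq:P}
{\bm P}(\chi)=\sum_{h:\,\mu_h(0)\ne\pm1}\ket{\mu_h(\chi)}\bra{\mu_h(\chi)}
\qquad(-\rho<\chi<\rho).
\end{equation}

\subsection{Error bounds}

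The functions
\[
f(\chi)=\sum_{j\in V}\bra{j,i}{\bm U}(\chi)^{2m}{\bm P}(\chi)\ket{\psi(0)},
\qquad F(\chi)=f(\chi)\,f(\chi^*)^*
\]
are holomorphic on $D$. For real $\chi$, \eqref{eq:P} shows that $f(\chi)$ is the double sum in \eqref{eq:I}, so $F(\chi)=I_q^{(\chi)}(i,m|\psi(0))$. Thus $F$ is the required extension, and \eqref{eq:series} is its Taylor series.

The vector $\sum_j\ket{j,i}$ has norm $\sqrt N$, and $\|{\bm U}(\chi)\|\le1+\delta/4$ by \eqref{eq:close}. Hence $|f|\le5\sqrt N(1+\delta/4)^{2m}$ and $|F|\le M$ on $D$. Cauchy's estimate gives
\[
|I_q^{(n)}(i,m|\psi(0))|\le M\rho^{-n}=A_1B_1^{n-1},
\]
which is \eqref{eq:coef}. \qed

\begin{remark}
The proof remains valid when $\delta$ is replaced by any smaller positive number. For $m\ge1$, the choice $\min\{\delta,1/m\}$ gives
\[
|I_q^{(n)}(i,m|\psi(0))|\le25\,{\rm e}\,N\Bigl(B_0+\frac{20A_0}{g}\max\{m,\delta^{-1}\}\Bigr)^n .
\]
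So each coefficient grows at most polynomially in time.
\end{remark}

\begin{remark}
Two variants of the definition are covered with the same constants. First, to retain in \eqref{eq:I} all branches that start at $1$, delete the circle about $1$ from $\Gamma$, and likewise for $-1$. Second, in~\cite{Paparo} the sum over $j$ stands outside the squared modulus. For that version, let $f_j$ be the $j$-th summand of $f$ and take $F(\chi)=\sum_jf_j(\chi)f_j(\chi^*)^*$. The Cauchy--Schwarz inequality then gives $|F|\le M/N$.
\end{remark}

\section{Conclusion}

Honda's theorem follows from the fact that a small perturbation cannot move an eigenvalue of ${\bm U}$ across two circles about $\pm1$. The splitting of eigenvalues on either side of the circles plays no role. For this reason the bound $\rho$ on the convergence radius involves only $A_0$, $B_0$, $g$ and $\delta$. The argument does not produce the expansions of individual eigenvalues and eigenvectors given in~\cite{Honda}, and the theorem does not require them.

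\end{document}
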